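# SHARP TEMPORAL CONVERGENCE RATES FOR PARABOLIC OPTIMAL CONTROL WITH MEASURE VALUED DIRECTIONAL SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dG(0)cG(1) discretization of an optimal control problem for the heat equation on a convex polygon is analyzed. Controls are vector measures in $\mathcal M(\Omega_c,L^2(I))$, the initial value lies in $H_0^1$, and the desired state lies in $L^s(I,L^\infty)$ with $2\le s<\infty$. If the contact set of the adjoint state lies in the observation domain, as it always does for full observation, the observed optimal states converge with order $k^{s/(s+1)}+h|\ln h|^{3/2}$ on arbitrary time grids and quasi-uniform meshes. For $s=2$ this raises the known temporal order from $1/2$ to $2/3$. The exponent $s/(s+1)$ is shown to be optimal for every $s$. Without the condition on the contact set, the exponent $1/2$ is shown to be optimal, even for bounded desired states.

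**Key words.** optimal control, vector measures, sparsity, finite elements, sharp error estimates

**AMS subject classifications.** 49K20, 49M25, 65M15, 65M60

## 1. Introduction

This paper concerns the numerical approximation of the problem of minimizing

$$\tfrac12\|y-y_d\|^2_{L^2(I\times\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))}\tag{1.1a}$$

over vector measures $u\in\mathcal M(\Omega_c,L^2(I))$, subject to

$$\partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0.\tag{1.1b}$$

Here $I=(0,T)$, $\alpha>0$, and $\Omega\subset\mathbb R^2$ is a convex polygon. The control set $\Omega_c\subset\Omega$ is relatively closed and the observation domain $\Omega_o\subset\Omega$ is open. The cost favors sources whose intensities vary in time but whose positions do not.

Directional sparsity goes back to Herzog, Stadler, and Wachsmuth [7]. The measure valued problem (1.1) is due to Kunisch, Pieper, and Vexler [8]; see also [12]. For $y_0\in H_0^1(\Omega)$ and $y_d\in L^2(I,L^\infty(\Omega_o))$ they used the pointwise estimates of [9] to prove [8, Theorem 3.20] that

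$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le c\,|\ln h|^2\,(k^{1/2}+h),\tag{1.2}$$

where $k$ is the time step and $h$ the mesh size. Their computations suggested a temporal order near $0.8$. We know of no later improvement of (1.2). Other spaces of measures are treated in [3, 6], the elliptic problem in [13], and directional sparsity with a Tikhonov term in [4]. For the one-dimensional wave equation, Trautmann, Vexler, and Zlotnik [16] gained accuracy from the temporal regularity of optimal vector measures, an idea we also use.

We determine the best exponent of $k$ in (1.2). It depends on the position of the *contact set* $\mathcal A$, which consists of the points of $\Omega_c$ where the $L^2(I)$ norm of the adjoint state equals $\alpha$. If $\mathcal A\subset\Omega_o$ and $y_d\in L^s(I,L^\infty(\Omega_o))$ with $2\le s<\infty$, then

$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le c\,\big(k^{s/(s+1)}+h|\ln h|^{3/2}\big);\tag{1.3}$$

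see Theorem 3.6. This is order $2/3$ for the data of [8], and every order below one for bounded $y_d$. The inclusion $\mathcal A\subset\Omega_o$ is automatic if $\Omega_c\subset\Omega_o$, and also if $\Omega_c=\Omega$ and $\Omega_o$ is convex or of class $C^2$. We assume no structure of the optimal control and no coupling of $k$ and $h$.

Three lower bounds complement (1.3). The exponent $s/(s+1)$ cannot be increased (Theorem 4.2). For a cross-shaped control set at positive distance from $\Omega_o$, no exponent above $1/2$ holds (Theorem 4.3), so the condition on $\mathcal A$ cannot simply be dropped. Finally, the temporal rate in the test problem of [8] is exactly $k|\ln k|^{1/2}$ on uniform grids (Proposition 4.4). We make no claim of sharpness for the term in $h$.

The square root in (1.2) arises because the squared state error is bounded by the adjoint error. We observe that only the component of the adjoint error parallel to the adjoint state enters to first order, and we cancel its spatially smooth part by a source supported in $\Omega_o$. Comparing with a corrected, almost feasible function is in the spirit of the analysis of state constraints through fourth order variational inequalities [1]. The smooth part is extracted by the semigroup decomposition familiar from real interpolation [17]. What limits the rate is a boundary term at $t=0$.

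Section 2 provides regularity results and locates the contact set. Section 3 contains the error estimates, and section 4 the lower bounds. An auxiliary function is constructed in Appendix A.

## 2. Analysis

### 2.1. Setting and optimality system

Let $Q=I\times\Omega$ and $H=L^2(I)$, with inner product $a\cdot b$ and norm $|a|_H$. We regard functions on $Q$ as $H$-valued functions of $x$, so that $v\cdot w$ is a scalar function on $\Omega$. The norm of $L^q(\Omega,L^r(I))$ is $\|\cdot\|_{q,r}$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Functions on $I\times\Omega_o$ are extended by zero, and $\chi_o$ is the indicator function of $\Omega_o$. We assume

$$y_0\in H_0^1(\Omega),\qquad y_d\in L^s(I,L^\infty(\Omega_o)),\qquad 2\le s<\infty.\tag{2.1}$$

Constants $c$ are independent of the discretization parameters. Unless stated otherwise, they depend on $y_0$ and $y_d$ only through bounds for the norms in (2.1). They may depend on exponents and subdomains named in a statement.

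Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$, and let $B=-\partial_t$ with domain $\{a\in H^1(I):a(T)=0\}$. We write $S(y_0,u)$ for the solution of (1.1b). The adjoint solution operator $S^\star=(B+A)^{-1}$ satisfies

$$\|BS^\star g\|+\|S^\star g\|_{L^2(I,H^2(\Omega))}\le c\|g\|.\tag{2.2}$$

Problem (1.1) has a solution $\bar u$ with state $\bar y$, and $\chi_o\bar y$ is unique [8, section 2.3]. Put

$$f=\chi_o(\bar y-y_d),\qquad p=S^\star f,\qquad \rho=\alpha^2-|p|_H^2,\qquad \mathcal A=\{x\in\Omega_c:\rho(x)=0\}.$$

By [8, Theorems 2.11 and 2.12], the positive measure $\lambda=|\bar u|/\alpha$ satisfies

$$\bar u=-p\,\lambda,\qquad \rho\ge0\ \text{ on }\Omega_c,\qquad \operatorname{supp}\lambda\subset\mathcal A.\tag{2.3}$$

These conditions are also sufficient, by convexity. Comparison with $u=0$ gives $\lambda(\Omega_c)\le c$. By [8, Proposition 3.1] we have $\|\bar y\|_{L^2(I,L^q(\Omega))}\le cq$, so Minkowski's inequality yields

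$$\|f\|_{q,2}\le c\,q\qquad(2\le q<\infty),\tag{2.4}$$

with $c$ independent of $q$. By (2.2), $p$ is bounded in $C^{1/2}(\bar\Omega,H)$, and it vanishes on $\partial\Omega$. Hence there is $\gamma>0$ with

$$\rho\ge\tfrac34\alpha^2\quad\text{outside }\ \Omega^\gamma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\gamma\}.\tag{2.5}$$

In particular, $\mathcal A$ is compact.

### 2.2. Smoothing estimates

The Dirichlet heat kernel satisfies $|\partial_\sigma^nG_\sigma(x,x')|\le c_n\sigma^{-1-n}e^{-|x-x'|^2/(c_n\sigma)}$ for all $n\ge0$ and $\sigma>0$; see [11, Chapter 6]. For any Banach space $X$, Hölder's inequality therefore gives

$$\|A^ne^{-\sigma A}v\|_{L^\infty(\Omega,X)}\le c_n\sigma^{-n-1/q}\|v\|_{L^q(\Omega,X)}\qquad(2\le q\le\infty),\tag{2.6}$$

with $c_n$ independent of $q$ and $X$. The interior gradient estimate for the heat equation, applied after testing with elements of $X^*$, gives

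$$\|\partial_ie^{-\sigma A}v\|_{L^\infty(U,X)}\le c\,\sigma^{-1/2}\|v\|_{L^\infty(\Omega,X)}\qquad(U\Subset\Omega,\ \sigma\le1).\tag{2.7}$$

The Green function $G=\int_0^\infty G_\sigma\,d\sigma$ is at most $c(1+|\ln|x-x'||)$, so $A^{-1}$ is bounded on $L^\infty(\Omega,X)$.

**Lemma 2.1.** *Let $-\mathcal B$ generate a contraction semigroup on $X$, let $g\in L^q(\Omega,X)$ with $2\le q\le\infty$, and let*

$$v=(\mathcal B+A)^{-1}g=\int_0^\infty e^{-\sigma'\mathcal B}e^{-\sigma'A}g\,d\sigma'.\tag{2.8}$$

*If $n\in\{0,1\}$ and $n+1/q>0$, then, with $c$ independent of $q$, $X$, and $\mathcal B$,*

$$\|A^{n+1}e^{-\sigma A}v\|_{L^\infty(\Omega,X)}+\|\mathcal BA^ne^{-\sigma A}v\|_{L^\infty(\Omega,X)}\le\frac{c}{n+1/q}\,\sigma^{-n-1/q}\|g\|_{L^q(\Omega,X)}.$$

*Proof.* By (2.6), the first term is at most $c\int_0^\infty(\sigma+\sigma')^{-n-1-1/q}d\sigma'\,\|g\|_{L^q(\Omega,X)}$. For the second, use $\mathcal Bv=g-Av$. ∎

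The lemma applies to $B$ on $X=L^r(I)$, since $e^{-\sigma B}$ is a shift.

### 2.3. Regularity and the contact set

We write $\ell_\sigma=2+|\ln\sigma|$.

**Lemma 2.2.** *The function $p$ is bounded on $Q$ and belongs to $C^1(\Omega,H)$, and $\|\bar y\|_{q,q}\le c_q$ for all $q<\infty$. For $x\in\Omega$ and $0<\sigma\le1$ we can write $p(x)=a+b$ with $a\in H^1(I)$ and*

$$|a(0)|\le c,\qquad |a'|_H+\sigma^{-1}|b|_H\le c\,\ell_\sigma^2.\tag{2.9}$$

*For $x\in U\Subset\Omega$, the function $\sigma^{1/2}\partial_ip(x)$ has such a decomposition as well.*

*Proof.* Lemma 2.1 and (2.4) with $q=\ell_\sigma$, followed by (2.6), give

$$\|Ae^{-\sigma A}p\|_{\infty,2}+\|Be^{-\sigma A}p\|_{\infty,2}+\sigma\|BAe^{-\sigma A}p\|_{\infty,2}\le c\,\ell_\sigma^2.\tag{2.10}$$

On the domain of $B$ we have $\max_t|a(t)|^2\le2|a|_H|Ba|_H$. Hence $|Ae^{-\sigma A}p|\le c\sigma^{-1/2}\ell_\sigma^2$ on $Q$. It follows that $p=e^{-A}p+\int_0^1Ae^{-\sigma A}p\,d\sigma$ is bounded and continuous. Duhamel's formula now gives

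$$|\bar y(t,x)|\le|e^{-tA}y_0(x)|+c\int G(x,x')\,d\lambda(x'),$$

and the right-hand side is bounded in every $L^q(Q)$ with $q<\infty$.

Take $a=e^{-\sigma A}p(x)$ and $b=\int_0^\sigma Ae^{-\sigma'A}p(x)\,d\sigma'$. Then (2.9) follows from (2.10). By (2.7) and the semigroup property, applying $\partial_i$ costs a factor $\sigma^{-1/2}$ in $a$ and a factor $\sigma'^{-1/2}$ under the integral. The differentiated integral converges uniformly on $U$. This proves the remaining assertions. ∎

The next result uses the maximum principle; compare its role for the elliptic problem in [13].

**Proposition 2.3.** *Suppose that each point of $\Omega_c\setminus\Omega_o$ is interior to $\Omega_c$ and lies on the boundary of an open disc disjoint from $\Omega_o$. Then $\mathcal A\subset\Omega_o$. In particular, this holds if $\Omega_c\subset\Omega_o$, or if $\Omega_c=\Omega$ and $\Omega_o$ is convex or of class $C^2$.*

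*Proof.* Suppose $x_0\in\mathcal A\setminus\Omega_o$, and choose such a disc $D\subset\Omega_c$. After extending $f$ by zero in time, we see that $p$ is smooth in $\bar I\times D$ and solves $\Delta p=Bp$ there. Thus

$$\Delta|p|_H^2=2|\partial_1p|_H^2+2|\partial_2p|_H^2+p(0,\cdot)^2\ge0\quad\text{in }D.$$

If $|p|_H^2$ were constant in $D$, we would get $\nabla p=0$, then $Bp=0$, and so $p=0$ in $D$. This contradicts $|p(x_0)|_H=\alpha$. The strong maximum principle and Hopf's lemma [5, section 3.2] therefore give a nonzero normal derivative of $|p|_H^2$ at $x_0$. But $x_0$ is an interior local maximum of this $C^1$ function. ∎

## 3. Discretization and numerical analysis

### 3.1. Discretization

Let $0=t_0<\dots<t_M=T$ be any partition, with $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max_mk_m\le\frac12$. Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space on a quasi-uniform triangulation of size $h\le\frac12$. As in [8], $\Omega_c$ is a union of cells, edges, and vertices. We denote by $A_h$, $P_h$, and $R_h$ the discrete counterpart of $A$, the $L^2$ projection, and the Ritz projection.

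Let $H_k\subset H$ consist of the functions $v$ with a constant value $v_m$ on each $I_m$, and let $\pi_k$ be the orthogonal projection onto $H_k$. With $v_{M+1}=0$, define

$$(B_kv)_m=\frac{v_m-v_{m+1}}{k_m},\qquad S_k^\star=(B_k+A)^{-1}\pi_k,\qquad S_{kh}^\star=(B_k+A_h)^{-1}P_h\pi_k.$$

The dG(0)cG(1) solution $S_{kh}(y_0,u)\in H_k\otimes V_h$ of (1.1b) is characterized by

$$(S_{kh}(y_0,u),g)=\langle u,S_{kh}^\star g\rangle+(y_0,(S_{kh}^\star g)_1)_{L^2(\Omega)}\qquad\text{for all }g\in L^2(Q).$$

Let $\bar u_{kh}$ be any minimizer of (1.1a) with $y=S_{kh}(y_0,u)$, and let $\bar y_{kh}$ be its state. This includes the minimizers among nodal Dirac measures with coefficients in $H_k$ [8, Proposition 3.12]. Put

$$\eta=\chi_o(\bar y_{kh}-\bar y),\qquad E=\|\eta\|,\qquad p_{kh}=S_{kh}^\star(f+\eta),\qquad\rho_{kh}=\alpha^2-|p_{kh}|_H^2.$$

The subgradient condition [8, Proposition 3.9] gives, exactly as for (2.3), a positive measure $\lambda_{kh}$ with $\lambda_{kh}(\Omega_c)\le c$ and

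$$\bar u_{kh}=-p_{kh}\lambda_{kh},\qquad\rho_{kh}\ge0\ \text{ on }\Omega_c,\qquad\rho_{kh}=0\ \text{ on }\operatorname{supp}\lambda_{kh}.\tag{3.1}$$

We record some properties of $B_k$. For $v\in H_k$,

$$2\,v\cdot B_kv=v_1^2+\sum_{m=1}^M(v_m-v_{m+1})^2.\tag{3.2}$$

For $2\le r<\infty$, convexity gives $r\int_I|v|^{r-2}v\,B_kv\,dt\ge\sum_m(|v_m|^r-|v_{m+1}|^r)=|v_1|^r$. Hence $e^{-\sigma B_k}$ is a contraction in the norm of $L^r(I)$, so that Lemma 2.1 applies to $B_k$. Moreover,

$$|v_1|^r\le r\,\|v\|_{L^r(I)}^{r-1}\|B_kv\|_{L^r(I)}.\tag{3.3}$$

Expanding the square and applying (3.2) to $\nabla v$ shows that

$$\|B_kv\|^2+\|Av\|^2+\|\nabla v_1\|_{L^2(\Omega)}^2\le\|(B_k+A)v\|^2\tag{3.4}$$

for $v\in H_k\otimes\operatorname{dom}A$. The same holds with $A_h$ on $H_k\otimes V_h$.

### 3.2. Error analysis in time

Define $i_ka\in H_k$ by $(i_ka)_m=a(t_{m-1})$. As is standard for this method [15], $B_ki_k=\pi_kB$ on the domain of $B$. Both $a-\pi_ka$ and $(\pi_k-i_k)a$ are bounded in $L^r(I)$ by $k\|a'\|_{L^r(I)}$.

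For $g\in L^2(Q)$ and $v=S^\star g$ we have $(B_k+A)(S_k^\star g-\pi_kv)=-B_k(\pi_k-i_k)v$. Therefore

$$S_k^\star g-\pi_kS^\star g=-B_kz,\qquad z=(B_k+A)^{-1}(\pi_k-i_k)S^\star g.\tag{3.5}$$

We decompose $z$ according to spatial scales:

$$z=z^\flat+\int_k^1z^\sigma d\sigma+e^{-A}z,\qquad z^\sigma=Ae^{-\sigma A}z,\qquad z^\flat=z-e^{-kA}z=\int_0^kz^\sigma d\sigma.\tag{3.6}$$

**Lemma 3.1.** *For $2\le q<\infty$ and $\sigma>0$,*

$$\|z^\sigma\|_{\infty,2}+\sigma\|B_kz^\sigma\|_{\infty,2}\le c\,k\sigma^{-1/q}\|g\|_{q,2},\tag{3.7}$$

$$\|S^\star g-S_k^\star g\|_{\infty,2}+k^{-1}\|z^\flat\|_{\infty,2}+\|B_kz^\flat\|_{\infty,2}\le c\,k^{1-1/q}\|g\|_{q,2}.\tag{3.8}$$

*For $2\le q\le\infty$ and $2\le r<\infty$, the value of $z^\sigma$ on the first time interval satisfies*

$$\|z_1^\sigma\|_{L^\infty(\Omega)}\le c\,k\sigma^{-1/q-1/r}\|g\|_{q,r}.\tag{3.9}$$

*Proof.* Spatial and temporal operators commute. We apply Lemma 2.1 with $n=1$, first to $B_k$ with spatial exponent $\infty$, and then to $B$:

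$$\begin{aligned}\|A^3e^{-2\sigma A}z\|_{\infty,r}+\|B_kA^2e^{-2\sigma A}z\|_{\infty,r}&\le c\sigma^{-1}\|(\pi_k-i_k)Ae^{-\sigma A}v\|_{\infty,r}\\&\le ck\sigma^{-1}\|BAe^{-\sigma A}v\|_{\infty,r}\le ck\sigma^{-2-1/q}\|g\|_{q,r}.\end{aligned}$$

By (2.6), also $\|B_kA^3e^{-\sigma A}z\|_{\infty,r}\le ck\sigma^{-3-1/q}\|g\|_{q,r}$. Then (3.3) gives

$$\|A^3e^{-\sigma A}z_1\|_{L^\infty(\Omega)}\le ck\sigma^{-2-1/q-1/r}\|g\|_{q,r}.$$

We insert these bounds into the identity $e^{-\sigma A}=\int_\sigma^\infty(\sigma'-\sigma)A^2e^{-\sigma'A}d\sigma'$. This proves (3.9) and, for $q<\infty$,

$$\|z^\sigma\|_{\infty,2}+\|B_ke^{-\sigma A}z\|_{\infty,2}\le ck\sigma^{-1/q}\|g\|_{q,2}.$$

Together with (2.6), this implies (3.7).

For (3.8), normalize $\|g\|_{q,2}=1$ and let $v_k=S_k^\star g$. By (3.5),

$$v-v_k=(1-\pi_k)e^{-kA}v+B_ke^{-kA}z+\int_0^kAe^{-\sigma A}(v-v_k)\,d\sigma.$$

Each term has norm at most $ck^{1-1/q}$, by the preceding bound and Lemma 2.1 with $n=0$. The same bound follows for $B_kz=\pi_k(v-v_k)$, and hence for $B_kz^\flat$. Integrating (3.7) gives the bound for $z^\flat$. ∎

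To exploit the temporal regularity of $p$, we use the following norms on $H_k$:

$$N_\sigma(v)=|v_1|+\ell_\sigma^2\big(1+\sqrt{k/\sigma}\big)\big(|v|_H+\sigma|B_kv|_H\big),\qquad0<\sigma\le1.$$

**Lemma 3.2.** *For $v\in H_k$ and $0<\sigma\le1$,*

$$|p(x)\cdot B_kv|\le cN_\sigma(v)\quad(x\in\Omega),\qquad|\partial_ip(x)\cdot B_kv|\le c\sigma^{-1/2}N_\sigma(v)\quad(x\in U\Subset\Omega).$$

*Proof.* For $a\in H^1(I)$, summation by parts gives

$$a\cdot B_kv=a(0)v_1+a'\cdot v+\sum_m\big((\pi_ka)_m-a(t_m)\big)(v_m-v_{m+1}).$$

Since $|(\pi_ka)_m-a(t_m)|\le k^{1/2}\|a'\|_{L^2(I_m)}$, identity (3.2) bounds the sum by

$$|a'|_H\big(2k|v|_H|B_kv|_H\big)^{1/2}\le|a'|_H\sqrt{k/\sigma}\,\big(|v|_H+\sigma|B_kv|_H\big).$$

Now use the decompositions of Lemma 2.2 and $|b\cdot B_kv|\le|b|_H|B_kv|_H$. ∎

The central quantity is the component of the temporal error in the direction of $p$:

$$\Psi_g=p\cdot(S_k^\star g-\pi_kS^\star g)=-p\cdot B_kz.$$

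**Proposition 3.3.** *Let $2\le q\le\infty$, $2\le r<\infty$, $\vartheta=1/q+1/r<1$, and $\|g\|_{q,r}\le1$. For each $\tau\in[k,1]$ there is a splitting $\Psi_g=\Psi'+\Psi''$ such that, for every open $U\Subset\Omega$,*

$$\|\Psi'\|_{L^\infty(\Omega)}\le ck,\qquad\|\Psi'\|_{H^2(U)}\le ck\tau^{-\vartheta},\qquad\|\Psi''\|_{L^\infty(\Omega)}\le ck\tau^{1-\vartheta}.$$

*Proof.* Set

$$\Psi'=-p\cdot B_k\Big(e^{-A}z+\int_\tau^1z^\sigma d\sigma\Big),\qquad\Psi''=-p\cdot B_k\Big(z^\flat+\int_k^\tau z^\sigma d\sigma\Big).$$

Choose a finite $q_1\in[2,q]$ with $1/q_1<\vartheta$, so that $\ell_\sigma^2\sigma^{-1/q_1}\le c\sigma^{-\vartheta}$. We use (3.7) and (3.8) with $q_1$, and (3.9) with $(q,r)$. For $x\in\Omega$ and $k\le\sigma\le1$ this gives

$$N_\sigma(z^{\sigma/2}(x))\le ck\sigma^{-\vartheta},\qquad N_k(z^\flat(x))\le ck^{2-\vartheta}.$$

Fix $U\Subset U'\Subset\Omega$. Since $z^\sigma=e^{-\sigma A/2}z^{\sigma/2}$, estimates (2.6) and (2.7) with $X=(H_k,N_\sigma)$ yield

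$$N_\sigma(z^\sigma)+\sigma N_\sigma(\Delta z^\sigma)\le ck\sigma^{-\vartheta}\ \text{ in }\Omega,\qquad\sigma^{1/2}N_\sigma(\partial_iz^\sigma)\le ck\sigma^{-\vartheta}\ \text{ in }U'.$$

Because $A^{-1}$ is bounded on $L^\infty(\Omega,X)$, the function $e^{-A}z=e^{-A/2}A^{-1}(Ae^{-A/2}z)$ satisfies these bounds with $\sigma=1$.

Lemma 3.2 gives $|p\cdot B_kz^\sigma|\le ck\sigma^{-\vartheta}$ and $|p\cdot B_kz^\flat|\le ck^{2-\vartheta}$. Integration in $\sigma$ proves both maximum norm estimates. Next,

$$\Delta(p\cdot B_kz^\sigma)=\Delta p\cdot B_kz^\sigma+2\sum_i\partial_ip\cdot B_k\partial_iz^\sigma+p\cdot B_k\Delta z^\sigma.$$

By Lemma 3.2, this is bounded in $U'$ by $ck\sigma^{-1-\vartheta}(1+|\Delta p|_H)$. Integrating in $\sigma$ and using (2.2), we obtain $\|\Delta\Psi'\|_{L^2(U')}\le ck\tau^{-\vartheta}$. Interior elliptic regularity completes the proof. ∎

### 3.3. Error analysis for the fully discrete equations

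Set

$$\omega=k|\ln k|^{1/2}+h|\ln h|^{3/2}.$$

We use the following standard estimates [2] for $V\in\operatorname{dom}A$ and $v_h\in V_h$:

$$\|V-R_hV\|_{L^2}+h\|V-R_hV\|_{L^\infty}\le ch^2\|AV\|_{L^2},\tag{3.10}$$

$$\|v_h\|_{L^\infty}\le c\min\big\{\|A_hv_h\|_{L^2},\ |\ln h|^{1/2}\|\nabla v_h\|_{L^2},\ h^{-1}\|v_h\|_{L^2}\big\}.\tag{3.11}$$

For $U\Subset U'\Subset\Omega$ and small $h$, the interior estimate [14, Theorem 5.1] states that

$$\|V-R_hV\|_{L^\infty(U)}\le c|\ln h|\inf_{v_h\in V_h}\|V-v_h\|_{L^\infty(U')}+c\|V-R_hV\|_{L^2(\Omega)}.$$

We combine it with nodal interpolation and the interior Calderón–Zygmund inequality, whose constant is $O(q)$ for $q\ge2$. For $q=\ell_h$ this gives

$$\|V-R_hV\|_{L^\infty(U)}\le ch^2|\ln h|^2\|AV\|_{L^{\ell_h}(\Omega)}.\tag{3.12}$$

For $h$ bounded away from zero, (3.12) follows from (3.10).

**Proposition 3.4.** *Let $g\in L^2(Q)$ and $\hat y=S_{kh}(y_0,\bar u)$. Then*

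$$\|S_k^\star g-S_{kh}^\star g\|_{\infty,2}\le ch\|g\|,\tag{3.13}$$

$$|p\cdot(S_k^\star f-S_{kh}^\star f)|\le c\,\omega^2\quad\text{in }\Omega^\gamma,\tag{3.14}$$

$$|p\cdot(S^\star g-S_{kh}^\star g)|\le c\,\omega\|g\|\quad\text{in }\Omega,\qquad\|\bar y-\hat y\|\le c\,\omega.\tag{3.15}$$

*Proof.* Let $\|g\|\le1$ and $v_k=S_k^\star g$. From $A_hR_h=P_hA$ we obtain

$$S_{kh}^\star g=R_hv_k+B_k\zeta,\qquad\zeta=(B_k+A_h)^{-1}P_h(v_k-R_hv_k).$$

By (3.4) and (3.10), we have $\|v_k-R_hv_k\|\le ch^2$ and $\|v_k-R_hv_k\|_{\infty,2}\le ch$. Then (3.4) for $A_h$ and (3.11) give

$$|\zeta|_H\le ch^2,\qquad|\zeta_1|\le ch^2|\ln h|^{1/2},\qquad|B_k\zeta|_H\le ch\quad\text{in }\Omega.$$

This proves (3.13). Lemma 3.2 with $\sigma=\max\{k,h\}$ also gives

$$|p\cdot B_k\zeta|\le ch^2|\ln h|^{1/2}+c\,\ell_\sigma^2\,\sigma h\le c\,\omega^2.$$

In the case $k>h$ we used $\ell_k^2\le c|\ln k|^{1/2}|\ln h|^{3/2}$.

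To finish the proof of (3.14), fix $x\in\Omega^\gamma$ and let $p_k=S_k^\star f$. We must bound $(V-R_hV)(x)$ for the scalar function $V(x')=p(x)\cdot p_k(x')$, which satisfies

$$AV=p(x)\cdot\pi_kf-p(x)\cdot B_kp_k.$$

Estimate (2.10) holds for $(p_k,B_k)$ with the same proof. With (3.3) it implies $N_\sigma(Ae^{-\sigma A}p_k)\le c\sigma^{-1/2}\ell_\sigma^4$ and $N_1(e^{-A}p_k)\le c$ in $\Omega$. Applying Lemma 3.2 and integrating over $\sigma\in(0,1)$, we find $|p(x)\cdot B_kp_k(x')|\le c$ for all $x'$. By (2.4), it follows that $\|AV\|_{L^{\ell_h}}\le c|\ln h|$. Now (3.12) gives $|(V-R_hV)(x)|\le ch^2|\ln h|^3\le c\,\omega^2$.

For (3.15), let $v=S^\star g$. Then

$$p\cdot(v_k-v)=\Psi_g-(p-\pi_kp)\cdot(v-\pi_kv).$$

Since $\pi_k$ gives the best approximation in $H_k$, estimate (3.8) bounds the last product by $ck^{3/4}k^{1/2}$. To bound $\Psi_g$, we use (3.7) and (3.8) with $q=2$, together with (3.3). They give

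$$N_k(z^\flat)+N_1(e^{-A}z)\le ck,\qquad N_\sigma(z^\sigma)\le|z_1^\sigma|+ck\,\ell_\sigma^2\sigma^{-1/2}\quad(k\le\sigma\le1).$$

Furthermore, (2.6), the Cauchy–Schwarz inequality, and the spectral theorem yield

$$\int_k^1\|z_1^\sigma\|_{L^\infty}d\sigma\le c\int_k^1\sigma^{-1/2}\|Ae^{-\sigma A/2}z_1\|_{L^2}\,d\sigma\le c|\ln k|^{1/2}\|\nabla z_1\|_{L^2}.$$

By (3.4), $\|\nabla z_1\|_{L^2}\le\|(\pi_k-i_k)v\|\le ck$. Hence (3.6) and Lemma 3.2 give $|\Psi_g|\le ck|\ln k|^{1/2}$. With (3.13), this proves the first estimate in (3.15).

The second follows from

$$(S(0,\bar u)-S_{kh}(0,\bar u),g)=-\int p\cdot(S^\star g-S_{kh}^\star g)\,d\lambda$$

and the bound $\|S(y_0,0)-S_{kh}(y_0,0)\|\le c(k+h^2)\|y_0\|_{H^1}$ from [10]. ∎

### 3.4. Error analysis for the optimal control problem

Define $\kappa=\omega+\|p-S_k^\star f\|_{\infty,2}$. By (3.8) and (2.4),

$$\kappa\le c_q\,k^{1-1/q}+h|\ln h|^{3/2}\qquad(2\le q<\infty).\tag{3.16}$$

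We have $p\cdot(p-\pi_kp)=|p-\pi_kp|_H^2\le\kappa^2$. Proposition 3.4 therefore implies

$$\|S_{kh}^\star f-p\|_{\infty,2}\le c\kappa,\qquad|p\cdot(S_{kh}^\star f-p)-\Psi_f|\le c\kappa^2\ \text{ in }\Omega^\gamma.\tag{3.17}$$

The next result shows that an $H^2$ part of $\Psi_f$ supported in $\Omega_o$ enters the state error without a square root.

**Proposition 3.5.** *Let $\varphi\in H^2(\Omega)$ have compact support in $\Omega_o$, and let $R\ge0$. Suppose that*

$$K:=\|\varphi\|_{H^2(\Omega)}\le ck^{1/2},\qquad|\varphi|\le ck\ \text{ in }\Omega,\qquad|\Psi_f-\varphi|\le R+ck\rho\ \text{ on }\Omega_c.$$

*Then*

$$E^2+\int\rho_{kh}\,d\lambda\le c\,\big(K(E+\kappa)+R+\kappa^2\big).$$

*Proof.* Define

$$w=-\alpha^{-2}\varphi p,\qquad g=(B+A)w,\qquad\tilde p=S_{kh}^\star(f+g),\qquad\xi=\tilde p-p.$$

Then $S^\star g=w$, and $g$ vanishes outside $I\times\Omega_o$. Since $H^2(\Omega)$ is an algebra, (2.2) gives $\|g\|\le cK$. We write

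$$\xi=(S_{kh}^\star f-p)+w+(S_{kh}^\star g-S^\star g).$$

By (3.17), (3.8), and (3.13), we have $|\xi|_H\le c\kappa+ck+c(k^{1/2}+h)K\le c\kappa$.

Next, $p\cdot w=-\varphi+\alpha^{-2}\varphi\rho$. Thus (3.17) and (3.15) give

$$|p\cdot\xi|\le R+c\kappa\rho+c\kappa^2+c\kappa K$$

on $\Omega_c\cap\Omega^\gamma$. On the rest of $\Omega_c$, the same bound follows from $|\xi|_H\le c\kappa$ and (2.5). Since $0\le\rho\le\alpha^2$ on $\Omega_c$, Young's inequality yields

$$|p\cdot\xi|+\tfrac12|\xi|_H^2\le\tfrac12\rho+c(R+\kappa^2+\kappa K)\quad\text{on }\Omega_c.\tag{3.18}$$

Because $\eta-g$ vanishes outside $I\times\Omega_o$, duality, (2.3), and (3.1) give

$$\begin{aligned}(\eta+\bar y-\hat y,\eta-g)&=\langle\bar u_{kh}-\bar u,\,p_{kh}-\tilde p\rangle\\&=\int p_{kh}\cdot(\tilde p-p_{kh})\,d\lambda_{kh}+\int p\cdot(p_{kh}-\tilde p)\,d\lambda.\end{aligned}$$

On the support of $\lambda_{kh}$, the first integrand is at most

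$$\tfrac12\big(|\tilde p|_H^2-\alpha^2\big)=-\tfrac12\rho+p\cdot\xi+\tfrac12|\xi|_H^2.$$

On the support of $\lambda$ we have $\rho=0$ and $p\cdot p_{kh}\le\alpha^2-\frac12\rho_{kh}$. There the second integrand is at most $-\frac12\rho_{kh}-p\cdot\xi$. By (3.18) and (3.15), it follows that

$$E^2-cKE-c\kappa(E+K)+\tfrac12\int\rho_{kh}\,d\lambda\le c(R+\kappa^2+\kappa K).$$

Young's inequality absorbs the term $c\kappa E$. ∎

We can now prove the main result.

**Theorem 3.6.** *Let $\Omega\subset\mathbb R^2$ be a convex polygon, let (2.1) hold, and let the discretization be as in section 3.1.*

*(i) If $\mathcal A\subset\Omega_o$, and in particular in the situations of Proposition 2.3, then*

$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le c\,\big(k^{s/(s+1)}+h|\ln h|^{3/2}\big).$$

*(ii) Without any condition on $\mathcal A$,*

$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le c\,\big(k^{1/2}+h|\ln h|^{3/2}\big).$$

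*The constants are independent of $h$ and of the time grid. In (ii), and in (i) when $\Omega_c\subset\Omega_o$, they depend on $y_0$ and $y_d$ only through bounds for the norms in (2.1). In the other cases of (i), the constant may also depend on $p$.*

*Proof.* Proposition 3.3 with $(q,r)=(4,2)$ gives $|\Psi_f|\le ck$. Part (ii) follows from (3.16) and Proposition 3.5 with $\varphi=0$ and $R=ck$.

For (i), choose $\chi\in C_c^\infty(\Omega_o)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal A$. By compactness and (2.5), we have $1-\chi\le c\rho$ on $\Omega_c$. If $\Omega_c\subset\Omega_o$, we take $\chi=1$ on $\Omega_c\cap\overline{\Omega^\gamma}$. Then $\chi$ and this constant depend on the data only through $\gamma$.

We apply Proposition 3.3 to $\chi_o\bar y$ with $(q,r)=(2s,2s)$, which Lemma 2.2 permits, and to $\chi_oy_d$ with $(q,r)=(\infty,s)$. In both cases $\vartheta=1/s$. Subtracting the two splittings, we obtain $\Psi_f=\Psi'+\Psi''$. The function $\varphi=\chi\Psi'$ satisfies $|\varphi|\le ck$ and

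$$K\le ck\tau^{-1/s}\le ck^{1/2},\qquad|\Psi_f-\varphi|\le|\Psi''|+(1-\chi)|\Psi'|\le ck\tau^{1-1/s}+ck\rho\ \text{ on }\Omega_c.$$

Proposition 3.5 therefore shows that, for every $\tau\in[k,1]$,

$$E^2+\int\rho_{kh}\,d\lambda\le c\,\big(k\tau^{-1/s}(E+\kappa)+k\tau^{1-1/s}+\kappa^2\big).\tag{3.19}$$

For $\tau=k^{s/(s+1)}$ we have $k\tau^{-1/s}=\tau$, and hence $E\le c(\tau+\kappa)$. It remains to use (3.16) with $q=s+1$. ∎

## 4. Examples and lower bounds

The lower bounds rest on an expansion of the discrete optimality system.

**Lemma 4.1.** *Uniformly in $\Omega^\gamma$,*

$$\rho_{kh}=\rho-2\Psi_f-2\,p\cdot S^\star\eta+O\big((E+\kappa)^2\big).\tag{4.1}$$

*For $g\in L^2(I\times\Omega_o)$,*

$$\Big|\int p\cdot S^\star g\,d(\lambda_{kh}-\lambda)\Big|\le c(E+\kappa)\|g\|.\tag{4.2}$$

*Proof.* By (3.4) and (3.13), $\|S_{kh}^\star g\|_{\infty,2}\le c\|g\|$. So $\xi=p_{kh}-p=(S_{kh}^\star f-p)+S_{kh}^\star\eta$ satisfies $|\xi|_H\le c(E+\kappa)$. Inserting (3.17) and (3.15) into $\rho_{kh}=\rho-2p\cdot\xi-|\xi|_H^2$ gives (4.1). Next,

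$$(\bar y_{kh}-\hat y,g)=\int p\cdot S_{kh}^\star g\,d(\lambda-\lambda_{kh})-\int\xi\cdot S_{kh}^\star g\,d\lambda_{kh}.$$

Together with (3.15), this gives (4.2). ∎

In sections 4.1 and 4.2 we take $T=\alpha=1$, $y_0=0$, and uniform time grids with $k=2^{-j}$. For each $k$ we fix any admissible mesh with $h\le k^2$, and we write $E_k$ for the error $E$.

### 4.1. Full observation

**Theorem 4.2.** *Let $\Omega=\Omega_c=\Omega_o=(0,\pi)^2$ and $2\le s<\infty$. There is $y_d\in L^s(I,L^\infty(\Omega))$ such that*

$$\limsup_{k\to0}k^{-\theta}E_k=\infty\qquad\text{for every }\theta>\frac s{s+1}.$$

*Proof.* Fix an open disc $D\Subset\Omega$, and let $\lambda$ be Lebesgue measure on $D$. Let $\mathcal P$ be the set of $p\in C^\infty(\bar Q)$ with the following properties:

- $p$ vanishes on $I\times\partial\Omega$ and at $t=1$;
- $p$ is independent of $t$ near $t=0$, and $p(0,\cdot)>0$ on $D$;
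- $|p|_H\le1$ in $\Omega$, with equality on $D$.

This set contains suitable products of a function of $t$ and a cutoff function of $x$. By (2.3), each $p\in\mathcal P$ is the optimal adjoint state for the desired state

$$y_d[p]=S(0,-p\lambda)-(B+A)p.$$

*Step 1: an oscillating initial layer.* Fix $p^0\in\mathcal P$ and $\varepsilon\in(0,1)$. In Steps 1–3, constants may depend on $p^0$ and $\varepsilon$, and $k$ is sufficiently small. Fix $b\in C_c^\infty(0,1)$ with $\int b=0$ and $\int e^{-t}b(t)\,dt\ne0$. Choose integers $n=n(k)$ such that $\tau=1/(2n^2)$ satisfies $\tau/k^{s/(s+1)}\to1$. Then

$$k/\tau\to0,\qquad k\tau^{1-1/s}/\tau^2\to1.$$

Put $w_n=\sin(nx_1)\sin(nx_2)$, so that $Aw_n=w_n/\tau$, and define

$$b_\tau(t)=\tau^{1-1/s}b(t/\tau),\qquad J=\big(1-\varepsilon^2|b_\tau|_H^2w_n^2\big)^{1/2},\qquad p=Jp^0+\varepsilon b_\tau w_n.$$

Since $p^0\cdot b_\tau=0$, we have $|p|_H^2=J^2|p^0|_H^2+1-J^2$. Thus $p\in\mathcal P$. Moreover, $\|J-1\|_{C^2(\bar\Omega)}\le c\tau^{2-2/s}\to0$. The residual is $f=f^1+\varepsilon f^2$, where

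$$f^1=(B+A)(Jp^0),\qquad f^2=(B+A)(b_\tau w_n)=\tau^{-1/s}(b-b')(t/\tau)\,w_n.$$

As $k\to0$, we have $p\to p^0$ and $f^1\to(B+A)p^0$ uniformly. Consequently

$$\|y_d[p]-y_d[p^0]\|_{L^s(I,L^\infty(\Omega))}\le2\varepsilon\|b-b'\|_{L^s(0,1)}.\tag{4.3}$$

The data $y_d[p]$ are therefore bounded, and all preceding estimates hold for them uniformly in $k$.

*Step 2: one Fourier coefficient of $\Psi_f$.* Fix a nonzero $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$. Since $w_n=\tau Aw_n$,

$$\Big|\int\chi w_nV\,dx\Big|\le c\tau\|V\|_{H^2(D)}.\tag{4.4}$$

Proposition 3.3 with $(q,r)=(\infty,2s)$ and (4.4) give

$$\Big|\int\chi w_n\Psi_{f^1}\,dx\Big|\le ck\tau^{1-1/(2s)}=o(\tau^2).$$

For $g=f^2$, the function in (3.5) is $z=\zeta w_n$, where $\zeta=(B_k+\tau^{-1})^{-1}(\pi_k-i_k)b_\tau$. It vanishes for $t>\tau+k$, and $p^0$ is constant in time on $(0,\tau+k)$. Hence

$$\Psi_{f^2}=-J\,p^0(0,\cdot)\,w_n\,\zeta_1-\varepsilon w_n^2\;b_\tau\cdot B_k\zeta.$$

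By (3.2), $|B_k\zeta|_H\le k|b_\tau'|_H$. So the last term is $O(k\tau^{2-2/s})=o(\tau^2)$. Solving the recursion for $\zeta$ and using Taylor's formula, we obtain a Riemann sum:

$$\zeta_1=\sum_mk\Big(1+\frac k\tau\Big)^{-m}\big((\pi_k-i_k)b_\tau\big)_m=k\tau^{1-1/s}\Big(\frac12\int_0^1e^{-t}b'(t)\,dt+o(1)\Big).$$

The integral equals $\int e^{-t}b\ne0$. Also $\int\chi Jp^0(0,\cdot)w_n^2\,dx\to\frac14\int\chi p^0(0,\cdot)\,dx>0$. Therefore

$$\Big|\int\chi w_n\Psi_f\,dx\Big|\ge c_1\tau^2\qquad\text{with }c_1>0.$$

*Step 3: the state error.* We multiply (4.1) by $\chi w_n$ and integrate. On $D$ we have $\rho=0$ and $\rho_{kh}\ge0$. By (2.2) and the algebra property, $\|p\cdot S^\star\eta\|_{H^2(\Omega)}\le cE_k$. With (4.4), this gives

$$2c_1\tau^2\le\int\rho_{kh}\,d\lambda+c\tau E_k+c(E_k+\kappa)^2.$$

We bound the integral by (3.19) with $\delta\tau$ in place of $\tau$, where $\delta\in(0,1)$ is fixed. With $c$ independent of $\delta$, we get

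$$2c_1\tau^2\le c\,\delta^{1-1/s}\tau^2+c\,\delta^{-1/s}\tau(E_k+\kappa)+c(E_k+\kappa)^2.$$

Choose $\delta$ with $c\,\delta^{1-1/s}\le c_1$. Then $E_k+\kappa\ge c_2\tau$ for some $c_2>0$. By (3.16), $\kappa=o(\tau)$. So for the desired state $y_d[p]$ and all small $k$,

$$E_k\ge c_3k^{s/(s+1)},\qquad c_3=c_3(p^0,\varepsilon)>0.\tag{4.5}$$

*Step 4: a single desired state.* We use a gliding hump argument. Start from any $p^{(0)}\in\mathcal P$ and $k_0=\frac12$. By (4.3) and (4.5), we can choose inductively $p^{(j)}\in\mathcal P$ and step sizes $k_j\le k_{j-1}/2$ such that

$$\|y_d[p^{(j)}]-y_d[p^{(j-1)}]\|_{L^s(I,L^\infty(\Omega))}\le2^{-j}k_{j-1},$$

and such that $E_{k_j}\ge k_j^{s/(s+1)+1/j}$ for the desired state $y_d[p^{(j)}]$. The limit $y_d$ has distance at most $k_j$ from $y_d[p^{(j)}]$.

The maps $y_d\mapsto\bar y$ and $y_d\mapsto\bar y_{kh}$ are nonexpansive in $L^2(Q)$, as one sees by adding the subgradient inequalities for two desired states. Hence $E_{k_j}\ge k_j^{s/(s+1)+1/j}-ck_j$ for the desired state $y_d$. This proves the claim. ∎

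### 4.2. Disjoint control and observation

Away from $\Omega_o$, the numerical dissipation in (3.2) makes the squared norm of the time-discrete adjoint state strictly subharmonic wherever it is nonzero. It therefore cannot be constant on two perpendicular segments that cross, although $|p|_H^2$ can. The next example exploits this difference.

**Theorem 4.3.** *Let $\Omega=(-1,1)^2$. For a sufficiently small dyadic number $r_0>0$, let*

$$\Omega_c=\{x:x_1x_2=0,\ |x|\le r_0\},\qquad\Omega_o=\{x\in\Omega:|x|>2r_0\}.$$

*There is $y_d\in L^\infty(I\times\Omega_o)$ such that $\limsup_{k\to0}k^{-\theta}E_k=\infty$ for every $\theta>\frac12$.*

*Proof.* Take the function $P$ of Lemma A.1, and let $r_0<\frac14$ be so small that $P$ is defined for $|x|<3r_0$. Multiply $P$ by a spatial cutoff function that is supported in $\{|x|<3r_0\}$ and equals one for $|x|\le2r_0$. Call the product $p$. Then $f=(B+A)p$ vanishes outside $I\times\Omega_o$, and $\rho=0$ on all of $\Omega_c$.

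Let $\lambda$ be arc length on $\Omega_c$, and let $y_d=\chi_oS(0,-p\lambda)-f$. This function is bounded, and $\bar u=-p\lambda$ is optimal by (2.3). We write $\lambda_k,\rho_k,\eta_k$ for $\lambda_{kh},\rho_{kh},\eta$.

Suppose that $E_k\le ck^\theta$ for some $\theta>\frac12$. We may assume $\theta\le\frac34$, so that also $\kappa\le ck^\theta$.

*Step 1: expansion.* Taylor's formula gives $(\pi_k-i_k)p=\frac k2\pi_k\partial_tp+O(k^2)$. By (3.8), the function in (3.5) for $g=f$ satisfies $z=\frac k2S^\star\partial_tp+O(k^{3/2})$ in $\|\cdot\|_{\infty,2}$. The grid is uniform and $p$ vanishes near $t=0$. Summation by parts therefore gives $p\cdot B_kz=\partial_tp\cdot z+O(k|z|_H)$. It follows that

$$\Psi_f=k\Phi+O(k^{3/2}),\qquad\Phi=-\tfrac12\,\partial_tp\cdot S^\star\partial_tp\in C(\bar\Omega).$$

On $\Omega_c$, expansion (4.1) becomes

$$\rho_k=-2k\Phi-2\,p\cdot S^\star\eta_k+O(k^{2\theta}).\tag{4.6}$$

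*Step 2: the numbers $\Lambda_k=\int\Phi\,d(\lambda_k-\lambda)$ tend to zero.* Let $\nu$ be a weak-$*$ accumulation point of $\lambda_k-\lambda$. By (4.2), $Y=S(0,p\nu)$ vanishes on $I\times\Omega_o$. In $I\times(\Omega\setminus\Omega_c)$ it solves the homogeneous heat equation, so it is analytic in $x$ there. The set $\Omega\setminus\Omega_c$ is connected and has full measure. Hence $Y=0$, so $p\nu=0$. Since $|p|_H=1$ on $\Omega_c$, we get $\nu=0$.

*Step 3: $\rho_k$ is small on $\Omega_c$.* By (3.1), (4.6), and (4.2),

$$0\le\int\rho_{k/2}\,d(\lambda_k-\lambda_{k/2})=-k(\Lambda_k-\Lambda_{k/2})+O(k^{2\theta}).$$

Thus $\Lambda_k\le\Lambda_{k/2}+ck^{2\theta-1}$. Iterating and using Step 2, we obtain $\Lambda_k\le ck^{2\theta-1}$. The same three relations now give

$$\|\rho_k\|_{L^1(\lambda)}=\int\rho_k\,d(\lambda-\lambda_k)=2k\Lambda_k+O(k^{2\theta})\le ck^{2\theta}.\tag{4.7}$$

*Step 4: contradiction.* Let $v=S_k^\star(f+\eta_k)$ and $F=|v|_H^2-1$. By (3.13), $|F+\rho_k|\le ch$. So (4.7) implies $\|F\|_{L^1(\lambda)}\le ck^{2\theta}$.

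For $w\in L^2(\Omega_o)$, extend $e^{-\sigma A}w$ by zero to $\sigma<0$. The extension solves the heat equation in $\mathbb R\times\{|x|<2r_0\}$. Interior estimates and exponential decay therefore give $\|\partial_x^\beta G_\sigma(x,\cdot)\|_{L^2(\Omega_o)}\le c_\beta e^{-\sigma}$ for $|x|\le r_0$. By (2.8), every derivative of $F$ is bounded on $\{|x|\le r_0\}$ uniformly in $k$.

The Gagliardo–Nirenberg inequality on each of the two segments of $\Omega_c$ now yields, for every $N\ge3$,

$$|\partial_1^2F(0)|+|\partial_2^2F(0)|\le c_N\,k^{2\theta(N-2)/(N+1)}.$$

For large $N$, this shows that $\Delta F(0)=o(k)$.

On the other hand, $\Delta v=B_kv$ near the origin. At $x=0$, identity (3.2), the Cauchy–Schwarz inequality, and $v_{M+1}=0$ give

$$\Delta F\ge2\,v\cdot B_kv\ge\sum_m(v_m-v_{m+1})^2\ge\frac1M\max_mv_m^2\ge k|v|_H^2.$$

There $|v|_H\to|p|_H=1$, which is a contradiction. ∎

### 4.3. A point source

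The test problem of [8, section 5.1] has $\Omega=\Omega_c=\Omega_o=(-1,1)^2$, $y_0=0$, and

$$\bar u=T^{-2}(T-t)\,\delta_0,\qquad p=a(t)w(x),$$

where $a=-\alpha\sqrt3\,T^{-3/2}(T-t)$ and $w=\cos\frac{\pi x_1}2\cos\frac{\pi x_2}2$. Its desired state does not satisfy (2.1). However, $f$ is bounded, so (2.4) holds. Apart from $y_d\in L^2(Q)$, this is all that Proposition 3.5 and the results leading to it require of $y_d$.

**Proposition 4.4.** *For this problem, $E\le c\,(k|\ln k|^{1/2}+h|\ln h|^{3/2})$. On uniform time grids with small $k$, we also have $E\ge c_0k|\ln k|^{1/2}$ for all $h$, with $c_0>0$.*

*Proof.* Since $w$ is an eigenfunction of $A$, the function in (3.5) for $g=f$ is $z=\zeta w$ with $|B_k\zeta|_H\le k|a'|_H$. Thus $\kappa\le c\,\omega$, and $\Psi_f$ is an $O(k)$ multiple of $w^2$. Let $\chi$ be as in the proof of Theorem 3.6. Proposition 3.5 with $\varphi=\chi\Psi_f$ and $R=0$ gives the upper bound.

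For the lower bound we use $E\ge\|\bar y-\pi_k\bar y\|$. Consider the orthonormal eigenfunctions $\cos\frac{i\pi x_1}2\cos\frac{j\pi x_2}2$ with odd $i,j\ge1$ and eigenvalues $\mu=\pi^2(i^2+j^2)/4$. The corresponding coefficient $Y$ of $\bar y$ solves $Y'+\mu Y=T^{-2}(T-t)$ with $Y(0)=0$. Hence

$$Y'(t)=\frac{e^{-\mu t}}T-\frac{1-e^{-\mu t}}{T^2\mu}\ge\frac1{5T}\qquad\text{for }\mu\ge\frac6T,\quad t\le\frac1\mu.$$

If also $\mu\le1/k$, then at least $1/(2\mu k)$ time intervals lie in $(0,1/\mu]$. Each contributes at least $k^3/(300T^2)$ to $|Y-\pi_kY|_H^2$. The sum of $1/\mu$ over the pairs $(i,j)$ with $6/T\le\mu\le1/k$ is comparable to $|\ln k|$. This proves the claim. ∎

The proposition accounts for the order near $0.8$ observed in [8]. From Table 1 of that paper, the values of $(ME)^2$ for $M=2,4,8,16,32$ time steps are $0.0123$, $0.0202$, $0.0275$, $0.0352$, and $0.0434$. They grow almost linearly in $\ln M$, in agreement with the rate $k|\ln k|^{1/2}$.

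## Appendix A. An adjoint state of constant norm on a cross

The construction combines the classical power series solutions of the heat equation for Gevrey data with the method of majorants.

**Lemma A.1.** *There are a disc $D$ centered at the origin and a function $P\in C^\infty(\bar I\times D)$, vanishing near $t=0$ and $t=T$, such that $\Delta P=BP$ and $|P(x)|_H=1$ for all $x\in D$ with $x_1x_2=0$.*

*Proof.* Choose $\phi_0\in C_c^\infty(I)$ of Gevrey class two with $|\phi_0|_H=1$, so that $\|\phi_0^{(j)}\|_{L^\infty}\le C^{j+1}(j!)^2$. The functions $\phi_0$ and $B\phi_0$ are nonzero and orthogonal. Let $W$ be their span. We seek $\phi_n\in W$, $n\ge1$, and set

$$P=\sum_{n,j\ge0}\beta_{nj}\,|x|^{2j}\operatorname{Re}(x_1+\mathrm ix_2)^{4n}\,B^j\phi_n,\qquad\beta_{nj}=\frac{(4n)!}{4^j\,j!\,(4n+j)!}\le\frac1{(j!)^2}.$$

Since $4j(j+4n)\beta_{nj}=\beta_{n,j-1}$, this series formally solves $\Delta P=BP$. The Gevrey bound gives

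$$\beta_{nj}\|B^{j+l}\phi\|_{L^\infty(I)}\le c_l\,C_1^j|\phi|_H\qquad(\phi\in W),\tag{A.1}$$

with $C_1$ independent of $l$.

On both axes,

$$P=\sum_ma_m|x|^{2m},\qquad a_m=\sum_{2n+j=m}\beta_{nj}B^j\phi_n.$$

We need $\sum_{i=0}^ma_i\cdot a_{m-i}=0$ for all $m\ge1$. For $m=1$ this holds, because $a_0=\phi_0$ and $a_1=\frac14B\phi_0$. For $n\ge1$, the equations with $m=2n$ and $m=2n+1$ involve only $\phi_0,\dots,\phi_n$. The terms containing $\phi_n$ are, respectively,

$$2\,\phi_0\cdot\phi_n\qquad\text{and}\qquad2\beta_{n1}\,\phi_0\cdot B\phi_n+\tfrac12B\phi_0\cdot\phi_n=\frac{2n}{4n+1}\,B\phi_0\cdot\phi_n.$$

These two equations thus determine $\phi_n\in W$, through a linear system whose inverse is bounded uniformly in $n$. By (A.1), there are constants $C_2$ and $L$ with

$$|\phi_n|_H\le C_2\sum_{\substack{n'+n''\le n\\n',\,n''<n}}L^{\,n-n'-n''}|\phi_{n'}|_H|\phi_{n''}|_H.$$

Define $\gamma_n$ by the same recursion with equality and $\gamma_0=1$. Then $|\phi_n|_H\le\gamma_n$. The series $\Gamma(w)=\sum_{n\ge1}\gamma_nw^n$ is the unique formal solution without constant term of

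$$\Gamma=C_2\Big(\frac{(1+\Gamma)^2}{1-Lw}-1-2\Gamma\Big).$$

The right-hand side and its derivative with respect to $\Gamma$ vanish at $(w,\Gamma)=(0,0)$. By the analytic implicit function theorem, $\Gamma$ converges near zero. So $|\phi_n|_H$ grows at most geometrically.

By (A.1), the series for $P$ and each of its time derivatives converge uniformly for $x$ in a fixed complex neighborhood of the origin. This justifies the formal computations and proves that $P$ is smooth. ∎
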